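# Log-Sobolev data are approximately GAN data in spectral norm: a concentration-of-measure and transport approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz images of Gaussian vectors, the usual model for GAN data, satisfy a logarithmic Sobolev inequality. We prove an approximate converse in spectral norm. Let a $p\times n$ matrix $X$ have independent columns, each with log-Sobolev constant $1$. Then $X$ can be coupled with a matrix $\tilde X$, whose columns are $L$-Lipschitz images of independent standard Gaussian vectors, so that $\mathbb E\|X-\tilde X\|^2\le\varepsilon^2(p+n)$. The constant $L$ depends only on $\varepsilon$, and no convexity or smoothness is assumed. The maps may vary with the column. For identically distributed columns, one map suffices outside a random subspace that is, on average, nearly orthogonal to every fixed direction. As an application, for log-Sobolev classes with bounded means and $p=O(n)$, one generator per class approximately reproduces the weights of a given ridge-regularized softmax classifier.

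## 1. Learning from generated data

Consider a data matrix $X=(x_1,\dots,x_n)\in\mathcal M_{p,n}$ with deterministic labels $c(1),\dots,c(n)\in\{1,\dots,k\}$. For $\lambda>0$, the softmax weights $W(X)\in\mathcal M_{p,k}$ minimize

$$
\mathcal R_X(W)=\frac1n\sum_{i=1}^n\ell_i(W^Tx_i)+\lambda\|W\|_F^2,
\qquad \ell_i(a)=\log\sum_{c=1}^k e^{a_c}-a_{c(i)}. \tag{1}
$$

Louart, Couillet and Seddik [1] study such problems under a concentration hypothesis, written $X\propto\mathcal E_2$: every $1$-Lipschitz observation of $X$ has Gaussian tails. They argue that this hypothesis is realistic because it holds when the columns are $f(z_i)$, with $z_i$ Gaussian and $f$ Lipschitz. GAN outputs have this form [2]. We call any Lipschitz map $f$ a *generator*.

**Goal.** Reverse this implication. Starting from a concentration property, construct generators that are accurate enough to replace the data in (1).

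The choice of norm matters. When $p\asymp n$, a Wasserstein error $\varepsilon\sqrt p$ per column does not control (1). Such an error allows one to erase $\varepsilon^2p$ features, including all those that carry the labels. The spectral norm does control it, since for all $1$-Lipschitz losses, convex or not,

$$
\Big|\frac1n\sum_i\ell_i(W^Tx_i)-\frac1n\sum_i\ell_i(W^T\tilde x_i)\Big|
\le\|W\|_F\frac{\|X-\tilde X\|}{\sqrt n}. \tag{2}
$$

Here $W$ may be the first layer of a network of any width, with the later layers absorbed into $\ell_i$.

## 2. Setting and conclusion

### Hypothesis on the data

A random vector $x$ satisfies $\mathrm{LS}(\sigma^2)$ if, for every smooth bounded Lipschitz function $g$,

$$
\operatorname{Ent}(g(x)^2)\le2\sigma^2\,\mathbb E|\nabla g(x)|^2 .
$$

**(H)** The columns $x_1,\dots,x_n$ are independent, and each satisfies $\mathrm{LS}(1)$.

This is the classical sufficient condition for $X\propto\mathcal E_2$, and it is stronger than that tail bound. Every $L$-Lipschitz image of a standard Gaussian vector satisfies $\mathrm{LS}(L^2)$.

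Throughout, $z_1,\dots,z_n$ are independent $\mathcal N(0,I_p)$ vectors and $N=p+n$.

### Results

**Theorem 1 (spectral norm).** For every $\varepsilon>0$ there is $L=L(\varepsilon)$ such that the following holds for all $p,n$. Under (H), there are $L$-Lipschitz maps $f_i:\mathbb R^p\to\mathbb R^p$ and a coupling with independent pairs $(x_i,z_i)$ for which $\tilde X=(f_1(z_1),\dots,f_n(z_n))$ satisfies

$$
\mathbb E\|X-\tilde X\|^2\le\varepsilon^2(p+n).
$$

Columns that share a law use at most $L\log(2p)$ distinct maps.

**Theorem 2 (one generator).** Assume (H) with identically distributed columns. For every $\varepsilon>0$ there is a random pair $(f,P)$, taking finitely many values, such that:

- $f:\mathbb R^p\to\mathbb R^p$ is $L(\varepsilon)$-Lipschitz;
- $P$ is an orthogonal projection and $\mathbb E[P]\preceq\varepsilon^2I_p$;
- for each value of $(f,P)$, there is a coupling with i.i.d. pairs $(x_i,z_i)$ for which $\tilde X=(f(z_1),\dots,f(z_n))$ satisfies

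$$
\mathbb E\big\|X-\tilde X-P(X-\mathbb EX)\big\|^2\le\varepsilon^2(p+n).
$$

**Corollary 3 (softmax weights).** Assume (H). Suppose that the law of $x_i$ depends only on $c(i)$, that $|\mathbb Ex_i|\le1$, and that $p\le\gamma n$. For all $\varepsilon,\lambda>0$ there are $L$-Lipschitz maps $f_1,\dots,f_k$, with $L=L(\varepsilon,k,\lambda,\gamma)$, and a coupling for which $\tilde x_i=f_{c(i)}(z_i)$ satisfies

$$
\mathbb E\|W(X)-W(\tilde X)\|_F\le\varepsilon .
$$

These maps may depend on the class laws, the class sizes and $\lambda$.

Some error is unavoidable, even when $p=1$. The density proportional to $|t|^{1/2}$ on $[-1,1]$ satisfies a log-Sobolev inequality, by the Bobkov–Götze criterion [3]. It gives mass $r^{3/2}/2$ to $[0,r]$. By Gaussian isoperimetry, an $L$-Lipschitz Gaussian image with median $0$ gives that interval mass at least of order $r/L$ as $r\to0$.

### Earlier work

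Exact Lipschitz generators are known under structural assumptions:

- strong log-concavity (Caffarelli [4]);
- semi-log-concavity with bounded support, or Gaussian mixtures with boundedly supported mixing law (Mikulincer and Shenfeld [5]);
- log-Lipschitz perturbations of suitable reference measures (Fathi, Mikulincer and Shenfeld [6]).

Hypothesis (H) implies none of these. Lower bounds on the gradients of generators are given in [7, 8].

Gaussian surrogates reproduce certain spectral statistics of concentrated data [2]. They can fail to reproduce learning performance, because the trained weights may detect a non-Gaussian direction [9]. Theorem 1 approximates all directions simultaneously, and through (2) it controls every Lipschitz loss with the same coupling.

### Strategy of the study

1. Construct a generator with small Euclidean error, using a Langevin diffusion run for a bounded time (Section 4).
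2. Cut an ordered basis into blocks of rapidly increasing size, and generate the blocks independently. This handles any prescribed quadratic form. Duality then handles all directions at once (Section 5).
3. Modify the coupling to remove long error vectors, and bound the error matrix (Section 6).

## 3. Notations and tools

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|u\|_2=(\mathbb E|u|^2)^{1/2}$. The letter $C$ denotes numerical constants. The relation $u\le_{cx}v$ means that $\mathbb E\phi(u)\le\mathbb E\phi(v)$ for all convex $\phi$.

All laws have finite second moments, and we identify them with their densities when these exist. Besides the relative entropy $\mathrm{KL}$ and the Wasserstein distance $W_2$, we use

$$
H(\nu)=\int\nu\log\nu,\qquad
J(\nu)=\int|\nabla\log\nu|^2d\nu,\qquad
J(\nu|\pi)=\int\Big|\nabla\log\frac\nu\pi\Big|^2d\nu .
$$

We rely on the following published facts.

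**(F1) Log-Sobolev inequalities** [10, 11]. Orthogonal projections preserve $\mathrm{LS}(\sigma^2)$, and constants add under independent sums. If $x$ satisfies $\mathrm{LS}(\sigma^2)$ and $\phi$ is $1$-Lipschitz, then $\mathbb Ee^{t(\phi(x)-\mathbb E\phi(x))}\le e^{\sigma^2t^2/2}$. If its law $\mu$ also has a smooth positive density, then

$$
\mathrm{KL}(\nu|\mu)\le\tfrac{\sigma^2}2J(\nu|\mu),\qquad W_2^2(\nu,\mu)\le2\sigma^2\mathrm{KL}(\nu|\mu).
$$

**(F2) Displacement convexity** [12, Ch. 10]. If $J(\nu)<\infty$ and $(u,u')$ is an optimal coupling of $\nu$ and $\nu'$, then

$$
H(\nu')\ge H(\nu)+\mathbb E\langle\nabla\log\nu(u),u'-u\rangle .
$$

**(F3) Heat flow** [12, Ch. 11]. Let $\nu_t=\nu*\mathcal N(0,2tI_m)$. For $t>0$, the function $J(\nu_t)$ is nonincreasing and

$$
\tfrac d{dt}H(\nu_t)=-J(\nu_t),\qquad J(\nu_t)\le\frac m{2t},\qquad -\nabla^2\log\nu_t\preceq\frac{I_m}{2t}.
$$

For $0\le t<t'$, we have $W_2(\nu_t,\nu_{t'})\le\int_t^{t'}\sqrt{J(\nu_u)}\,du$.

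**(F4) Langevin diffusion** [12, 13]. Let $\pi=e^{-U}$ be a probability density, with $U$ smooth and $\nabla U$ $K$-Lipschitz, $K\ge1$. Let $\nu_{\xi,T}$ be the law at time $T$ of

$$
dY=-\nabla U(Y)\,dt+\sqrt2\,dB,\qquad Y_0=\xi .
$$

Then $\pi$ is invariant. The log-Harnack and entropy dissipation inequalities give

$$
\mathrm{KL}(\nu_{\xi,1}|\nu_{\xi',1})\le K|\xi-\xi'|^2,\qquad
\int_1^\infty J(\nu_{\xi,T}|\pi)\,dT\le\mathrm{KL}(\nu_{\xi,1}|\pi).
$$

**(F5) Projection in convex order** (Gozlan and Juillet [14]). For square-integrable $u,x\in\mathbb R^m$, there is a $1$-Lipschitz map $\Pi$ such that $\Pi(u)$ is $W_2$-closest to $u$ among all laws $\le_{cx}x$. In particular, $\Pi(u)\le_{cx}x$ and $W_2(\Pi(u),x)\le2W_2(u,x)$.

## 4. A generator for the Euclidean norm

**Proposition 4.** For every $\eta>0$ there is $\Lambda(\eta)\ge1$ with the following property. If $x\in\mathbb R^m$ satisfies $\mathrm{LS}(\sigma^2)$ and $z\sim\mathcal N(0,I_m)$, then some $\sigma\Lambda(\eta)$-Lipschitz map $f:\mathbb R^m\to\mathbb R^m$ satisfies

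$$
W_2(f(z),x)\le\sigma\eta\sqrt m,\qquad f(z)\le_{cx}x .
$$

It suffices to take $\sigma=1$ and $\eta\le1/2$, and to reach the error $12\eta\sqrt m$. Let $\mu$ be the law of $x$. Set

$$
\kappa=\frac1{2\eta^2},\quad Q=\Big\lceil\Big(\frac{84\kappa}{\eta^2}\Big)^2\Big\rceil,\quad s=\frac{\eta^2}Q,\quad r=\frac sQ,\quad b=\sqrt{\kappa m}.
$$

Only $b$ depends on the dimension.

For $u\in[\eta^2,2\eta^2]$, the law $\mu_u$ satisfies $\mathrm{LS}(2)$ and $J(\mu_u)\le b^2$. Divide this interval into $Q$ equal pieces. One piece $[t,t+s]$ satisfies

$$
J(\mu_t)-J(\mu_{t+s})\le b^2/Q. \tag{3}
$$

Fix this $t$ and write $J_0=J(\mu_t)$.

### 4.1 Regularization of the potential

The potential of $\mu_t$ has only a one-sided Hessian bound. We obtain the other side by sup-convolution, as in Lasry and Lions [15], while keeping track of the Fisher information.

**Lemma 5.** There is a smooth probability density $\pi=e^{-U}$ such that $\nabla U$ is $K$-Lipschitz, with $K=16\kappa/r^4$, and

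$$
W_2(\pi,\mu_t)\le r\sqrt m\le rb,\qquad J(\pi)\le(1+r^2)J_0 .
$$

*Proof.* Let $V=-\log\mu_t$, so that $\nabla^2V\preceq\kappa I$. Put $a=r^2/4$ and $\theta_0=a/\kappa$. For $0<\theta\le\theta_0$, define

$$
V_\theta(u)=\sup_y\Big(V(y)-\frac{|u-y|^2}{2\theta}\Big).
$$

The objective is strongly concave. Its maximizer solves $u=y-\theta\nabla V(y)$ and depends smoothly on $(u,\theta)$. Differentiation gives

$$
\nabla^2V_\theta(u)=\frac{(I-\theta\nabla^2V(y))^{-1}-I}{\theta},\qquad
\partial_\theta V_\theta=\tfrac12|\nabla V_\theta|^2 .
$$

In particular, $\|\nabla^2V_\theta\|\le1/\theta$. The Hessian bound on $V$ also gives

$$
V\le V_\theta\le V+\frac{\theta|\nabla V|^2}{2(1-a)} .
$$

Let $G(\theta)=-\log\int e^{-V_\theta}$ and $\pi_\theta=e^{G(\theta)-V_\theta}$. By Jensen's inequality, $0\le G(\theta)\le\theta J_0/(2(1-a))$. By Tonelli's theorem, $G$ is absolutely continuous, with $G'(\theta)=J(\pi_\theta)/2$ almost everywhere. Hence some $\theta\in[a\theta_0,\theta_0]$ satisfies

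$$
J(\pi_\theta)\le J_0/(1-a)^2\le(1+4a)J_0 .
$$

Take $\pi=\pi_\theta$, and note that $1/\theta\le K$. Since $V_\theta\ge V$, we have $\mathrm{KL}(\pi|\mu_t)\le G(\theta)\le am$. By (F1), $W_2^2(\pi,\mu_t)\le4am=r^2m$. ∎

### 4.2 Displacements that preserve $\pi$

The constant $K$ is too large to control displacements of size $rb$. The next lemma replaces it by $1/s$, up to a small linear term.

**Lemma 6.** If $u$ and $u'$ both have law $\pi$, and $w=\|u'-u\|_2$, then

$$
\mathbb E\langle\nabla U(u),u'-u\rangle\le\frac{3b}{\sqrt Q}\,w+\frac{w^2}{2s}.
$$

*Proof.* Write the optimal map from $\pi$ to $\mu_{t+s}$ as $u\mapsto u+sv(u)$. By (F3) and Lemma 5,

$$
\|v(u)\|_2\le\sqrt{J_0}+b/Q .
$$

By (F2), $H(\pi)\ge H(\mu_t)-rb^2$. By (F3) and (3), $H(\mu_t)-H(\mu_{t+s})\ge s(J_0-b^2/Q)$. Applying (F2) at $\pi$ now gives

$$
\mathbb E\langle\nabla U(u),v(u)\rangle\ge\frac{H(\pi)-H(\mu_{t+s})}s\ge J_0-\frac{2b^2}Q .
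$$

Consequently,

$$
\|\nabla U(u)-v(u)\|_2^2\le(1+r^2)J_0+\Big(\sqrt{J_0}+\frac bQ\Big)^2-2J_0+\frac{4b^2}Q\le\frac{8b^2}Q .
$$

The pair $(u',u+sv(u))$ is another coupling of $\pi$ and $\mu_{t+s}$. Optimality gives $\|sv(u)\|_2\le\|sv(u)-(u'-u)\|_2$, that is,

$$
\mathbb E\langle v(u),u'-u\rangle\le w^2/(2s).
$$

The Cauchy–Schwarz inequality, applied to $\nabla U-v$, concludes the proof. ∎

### 4.3 The diffusion forgets its starting point

**Lemma 7.** Let $\xi\sim\pi$. For some $T\le T_0:=1+12KQ$,

$$
\big(\mathbb EW_2^2(\nu_{\xi,T},\mu)\big)^{1/2}\le4\eta\sqrt m .
$$

*Proof.* For an independent copy $\xi'$, Lemma 5 gives $\mathbb E|\xi-\xi'|^2\le2(\sqrt{2m}+r\sqrt m)^2\le12m$. By (F4) and convexity of relative entropy, $\mathbb E\,\mathrm{KL}(\nu_{\xi,1}|\pi)\le12Km$. Hence there is $T\in[1,T_0]$ for which $\nu_\xi:=\nu_{\xi,T}$ satisfies

$$
\mathbb EJ(\nu_\xi|\pi)\le b^2/Q,\qquad \mathbb E\,\mathrm{KL}(\nu_\xi|\pi)<\infty,\qquad \mathbb E\nu_\xi=\pi. \tag{4}
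$$

We have no log-Sobolev inequality for $\pi$. We use the one for the heat flow of $\mu$ through three operations:

1. Push $\nu_\xi$ by the optimal map from $\pi$ to $\mu_t$, obtaining $\alpha_\xi$.
2. Run the heat flow $\alpha_{\xi,\tau}$ for $0\le\tau\le r$. Its average over $\xi$ is $\mu_{t+\tau}$.
3. Push $\alpha_{\xi,r}$ by the optimal map from $\mu_{t+r}$ to $\pi$, obtaining $\nu'_\xi$. Its average is $\pi$.

Define

$$
\mathcal I(\tau)=\mathbb E\,\mathrm{KL}(\alpha_{\xi,\tau}|\mu_{t+\tau}),\qquad \Delta=\mathcal I(0)-\mathcal I(r).
$$

By data processing, $\mathcal I$ is finite and nonincreasing.

*Lower bound on $\Delta$.* Since $\mathbb E\alpha_{\xi,\tau}=\mu_{t+\tau}$, for $\tau>0$ we have

$$
\mathcal I(\tau)=\mathbb EH(\alpha_{\xi,\tau})-H(\mu_{t+\tau}),\qquad
\mathbb EJ(\alpha_{\xi,\tau}|\mu_{t+\tau})=\mathbb EJ(\alpha_{\xi,\tau})-J(\mu_{t+\tau}).
$$

Thus (F3) and $\mathrm{LS}(2)$ give

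$$
\Delta\ge\int_0^r\mathbb EJ(\alpha_{\xi,\tau}|\mu_{t+\tau})\,d\tau\ge r\,\mathcal I(r). \tag{5}
$$

*Size of the displacement.* The first and third operations have root mean square costs at most $rb$ and $2rb$. By (F3) and (5), the mean square cost of the second is at most

$$
r\int_0^r\mathbb EJ(\alpha_{\xi,\tau})\,d\tau\le r(\Delta+rb^2).
$$

Therefore

$$
w:=\big(\mathbb EW_2^2(\nu_\xi,\nu'_\xi)\big)^{1/2}\le4rb+\sqrt{r\Delta}. \tag{6}
$$

*Upper bound on $\Delta$.* Given $\xi$, let $(u,u')$ be an optimal coupling of $\nu_\xi$ and $\nu'_\xi$. Unconditionally, both $u$ and $u'$ have law $\pi$. Data processing and (F2) give

$$
\begin{aligned}
\Delta&\le\mathbb E\,\mathrm{KL}(\nu_\xi|\pi)-\mathbb E\,\mathrm{KL}(\nu'_\xi|\pi)
=\mathbb E\big[H(\nu_\xi)-H(\nu'_\xi)\big]\\
&\le\mathbb E\Big\langle\nabla U(u)-\nabla\log\frac{\nu_\xi}\pi(u),\,u'-u\Big\rangle
\le\frac{4b}{\sqrt Q}\,w+\frac{w^2}{2s}.
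\end{aligned}
$$

The equality holds because the averaged integrals of $U$ cancel. The last step uses Lemma 6 and (4).

Write $\Delta=rb^2d^2$ with $d\ge0$. Inserting (6) gives

$$
d^2\le\frac{4(4+d)}{\sqrt Q}+\frac{(4+d)^2}{2Q}.
$$

Since $Q>500$, this forces $d\le1$, and then $d^2\le21/\sqrt Q$. By (F1) and (5),

$$
\mathbb EW_2^2(\alpha_{\xi,r},\mu_{t+r})\le4\mathcal I(r)\le4b^2d^2\le\eta^2m .
$$

The root mean square distance from $\nu_\xi$ to $\alpha_{\xi,r}$ is at most $3rb\le\eta\sqrt m$. Finally, $W_2(\mu_{t+r},\mu)\le2\eta\sqrt m$. The triangle inequality concludes the proof. ∎

### 4.4 Proof of Proposition 4

Take $\ell$ Euler steps of size $h=T/\ell$:

$$
Y^{j+1}=Y^j-h\nabla U(Y^j)+\sqrt{2h}\,g_j,\qquad Y^0=\xi,
$$

where the $g_j$ are the normalized Brownian increments. For fixed $\xi$, the endpoint is an $L_0$-Lipschitz function of $(g_0,\dots,g_{\ell-1})$, with $L_0=e^{KT_0}\sqrt{2T_0}$.

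When $\xi\sim\pi$, the diffusion is stationary. Its increments over times at most $h$ have $L^2$ norm at most

$$
\iota=h\sqrt{J(\pi)}+\sqrt{2hm}\le(h\sqrt{2\kappa}+\sqrt{2h})\sqrt m .
$$

The $L^2$ errors of the scheme obey $a_{j+1}\le(1+hK)a_j+hK\iota$, so $a_\ell\le e^{KT_0}\iota$. Some $\ell=\ell(\eta)$ makes this at most $\eta\sqrt m$. By Lemma 7, we can fix $\xi$ so that $W_2(Y^\ell,x)\le5\eta\sqrt m$.

Next we reduce the latent dimension from $\ell m$ to $m$. Choose a Lipschitz curve $\mathbb R\to\mathbb R^\ell$ that sends $\mathcal N(0,1)$ within $\eta/L_0$ of $\mathcal N(0,I_\ell)$ in $W_2$. To obtain one, approximate the latter law by a finitely supported law, realize it by a step function, and interpolate the jumps over short intervals. This curve depends only on $\eta$. Applying it to each coordinate of $z$ adds an error of at most $\eta\sqrt m$.

Finally, compose with the map $\Pi$ of (F5). This gives the convex domination and at most doubles the error, to $12\eta\sqrt m$. ∎

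## 5. From the Euclidean norm to every direction

In this section, $x\in\mathbb R^p$ is centered and satisfies $\mathrm{LS}(1)$. An *$L$-model* of $x$ consists of an $L$-Lipschitz map $f:\mathbb R^p\to\mathbb R^p$ and a coupling of $x$ with $z\sim\mathcal N(0,I_p)$, such that $\mathbb Ee^{\langle u,f(z)\rangle}\le e^{|u|^2}$ for all $u$. Its *error* is $e=x-f(z)$. Any coupling of $x$ with $f(z)$ lifts to a coupling with $z$.

By Cauchy–Schwarz, every model satisfies

$$
\mathbb E\exp\langle u,e\rangle\le\exp(3|u|^2). \tag{7}
$$

It will be essential that this bound does not involve $L$.

### 5.1 One quadratic form

**Proposition 8.** For every $\delta\in(0,1)$ there is $L=L(\delta)\ge1$ such that, for each $A\succeq0$, some $L$-model satisfies

$$
\mathbb E[e^TAe]\le4\delta^2\operatorname{Tr}A .
$$

The proof combines Marton's sequential coupling [16] with a randomly shifted partition, a familiar device from approximation algorithms.

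*Proof.* Work in an eigenbasis of $A$, with eigenvalues $a_1\ge\dots\ge a_p$, and set $a_{p+1}=0$. Write $e_{\le q}$ for the first $q$ coordinates of $e$. Then

$$
e^TAe=\sum_{q=1}^p(a_q-a_{q+1})|e_{\le q}|^2,\qquad \operatorname{Tr}A=\sum_{q=1}^p(a_q-a_{q+1})\,q .
$$

It therefore suffices to construct finitely many models for which the average of $\mathbb E|e_{\le q}|^2$ is at most $4\delta^2q$, for every $q$.

Let $y=x+\delta g$, with $g$ an independent standard Gaussian vector. Then $y$ satisfies $\mathrm{LS}(2)$. Put $R=\lceil20\delta^{-4}\rceil$. For each shift $\omega\in\{0,\dots,R-1\}$, define

$$
q_0=0,\qquad q_j=\min(p,2^{\omega+(j-1)R}),\qquad B_j=\{q_{j-1}+1,\dots,q_j\},
$$

stopping when $q_j=p$.

*The generator.* Apply Proposition 4 to each block $y_{B_j}$, with $\sigma^2=2$ and $\eta=2^{-R}$. Call the generated law $\rho_j$, and let $f$ act separately on the blocks of $z$. This map is $\sqrt2\Lambda(2^{-R})$-Lipschitz, whatever the number of blocks. Independence and convex domination give $\mathbb Ee^{\langle u,f(z)\rangle}\le e^{|u|^2}$.

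*The coupling.* Given $y_{\le q_{j-1}}$, couple the conditional law of $y_{B_j}$ optimally with $\rho_j$. Sample $\tilde x_{B_j}$ from this coupling, given $y_{\le q_j}$, using fresh randomness. Conditionally on the earlier blocks of both $y$ and $\tilde x$, the new block has law $\rho_j$. The blocks of $\tilde x$ are therefore independent, and $\tilde x$ has the law of $f(z)$.

Data processing and the Gaussian channel bound control the mutual information:

$$
I(y_{B_j};y_{\le q_{j-1}})\le I(x_{\le q_{j-1}};y_{\le q_{j-1}})\le\frac{\mathbb E|x_{\le q_{j-1}}|^2}{2\delta^2}\le\frac{q_{j-1}}{2\delta^2}.
$$

By (F1), the mean squared $W_2$ distance between the conditional and unconditional laws of $y_{B_j}$ is at most $2q_{j-1}/\delta^2$. Hence

$$
\mathbb E|y_{B_j}-\tilde x_{B_j}|^2\le\frac{4q_{j-1}}{\delta^2}+4\cdot2^{-2R}|B_j| .
$$

*Averaging the shift.* Fix $q$ and let $B_j$ contain it. Since $\sum_{l\le j}q_{l-1}\le2q_{j-1}$ and $q_j\le2^Rq$,

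$$
\mathbb E|(y-\tilde x)_{\le q}|^2\le\frac{8q_{j-1}}{\delta^2}+4\cdot2^{-R}q .
$$

As $\omega$ varies, the nonzero values of $q_{j-1}$ are distinct powers of two below $q$. Their sum is less than $2q$. The average over $\omega$ of the right side is thus at most $20q/(R\delta^2)\le\delta^2q$.

Since $\mathbb E|(x-y)_{\le q}|^2=\delta^2q$, the required bound $4\delta^2q$ follows. ∎

### 5.2 Repair of a coupling

A single error column of length $\sqrt N$ would ruin the spectral bound. Concentration lets us remove such columns by changing only a small part of the coupling.

**Lemma 9.** Let $x$ and $y$ satisfy $\mathrm{LS}(L^2)$, and suppose that a coupling has $\mathbb P(|x-y|\le a)\ge1/2$. Its part on $\{|x-y|>a\}$ can be rearranged, without changing the marginals, so that

$$
\mathbb P(|x-y|>3a)\le4e^{-a^2/(4L^2)}.
$$

*Proof.* Let $\mu,\nu$ be the laws of $x,y$. Let $\mu'\le\mu$ and $\nu'\le\nu$ be the marginals of the part to be rearranged. They have equal mass. For a closed set $S$, put $S^*=\{d(\cdot,S)>3a\}$.

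By Strassen's theorem [17], the least mass that a coupling of $\mu'$ and $\nu'$ can give to $\{|x-y|>3a\}$ is

$$
\sup_S\big[\mu'(S)-\nu'((S^*)^c)\big]\le\sup_S\min\big(\mu(S),\nu(S^*)\big).
$$

The two tail bounds that (F1) gives for $d(\cdot,S)$ imply

$$
\mu(S)\,\mu\big(d(\cdot,S)\ge a\big)\le e^{-a^2/(4L^2)},
$$

and likewise for $\nu$ and $S^*$.

Suppose that both $\mu(S)$ and $\nu(S^*)$ exceed $4e^{-a^2/(4L^2)}$. Then the events $d(x,S)<a$ and $d(y,S^*)<a$ each have probability above $3/4$. Under the original coupling, they occur together with $|x-y|\le a$ with positive probability. This contradicts the definition of $S^*$. ∎

### 5.3 All quadratic forms at once

**Proposition 10.** For every $\delta\in(0,1)$ there are $L$ and $N_0$, depending only on $\delta$, with the following property. Given $N\ge\max(p,N_0)$, there is a random $L$-model, indexed by a variable $\omega$ with at most $L\log(2p)$ values, such that $\Sigma_\omega=\mathbb E[ee^T\mid\omega]$ satisfies

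$$
\mathbb E\Sigma_\omega\preceq\delta^4I_p, \tag{8}
$$

and, for every value of $\omega$,

$$
\mathbb E\big[|e|^2\mathbf 1_{|e|>\delta\sqrt N}\,\big|\,\omega\big]\le\delta^2. \tag{9}
$$

*Proof.* Fix $\zeta\le1/16$, to be chosen in terms of $\delta$. Let $L=L(\zeta)$ come from Proposition 8. Let $\mathcal S$ be the set of matrices $\mathbb E[ee^T]$ of $L$-models with $\mathbb E|e|^2\le8\zeta^2p$.

For $A\succeq0$ of trace $1$, apply Proposition 8 to $A+I_p/p$. This produces $\Sigma\in\mathcal S$ with $\operatorname{Tr}(A\Sigma)\le8\zeta^2$.

It follows that the convex hull of $\mathcal S$ meets the open convex set $\{M:M\prec9\zeta^2I_p\}$. Otherwise a hyperplane would separate the two sets. Its normal $A$ would be positive semidefinite, because $\operatorname{Tr}(AM)$ must be bounded above on the second set. Normalizing $\operatorname{Tr}A=1$, we would have $\operatorname{Tr}(A\Sigma)\ge9\zeta^2$ on $\mathcal S$, a contradiction.

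We thus have a finite mixture of models with $\mathbb E\Sigma_\omega\preceq9\zeta^2I_p$. By (7), $\Sigma_\omega\preceq6I_p$. For $m$ independent draws, the matrix Chernoff bound [18, Thm. 5.1.1] gives

$$
\mathbb E\Big\|\sum_{j=1}^m\Sigma_{\omega_j}\Big\|\le1.72\cdot9\zeta^2m+6\log p .
$$

Take $m=\lceil\zeta^{-2}\log(2p)\rceil$. Some outcome yields a uniform mixture of $m$ models with mean covariance at most $22\zeta^2I_p$.

Now set $a=\sqrt{\zeta N}$. Each model has $\mathbb P(|e|>a)\le8\zeta\le1/2$, so Lemma 9 applies. The repair changes mass at most $8\zeta$, and (7) still holds. By Cauchy–Schwarz, each covariance increases by at most $C\sqrt\zeta\,I_p$. Since (7) implies $\mathbb E|e|^4\le Cp^2$, the repaired errors also satisfy

$$
\mathbb E\big[|e|^2\mathbf 1_{|e|>3a}\,\big|\,\omega\big]\le CN\exp\big(-\zeta N/(8L^2)\big).
$$

Choose $\zeta$ so that $3\sqrt\zeta\le\delta$ and $22\zeta^2+C\sqrt\zeta\le\delta^4$. Then choose $N_0$ so that the last display is at most $\delta^2$ for $N\ge N_0$. Finally, enlarge $L$ so that $m\le L\log(2p)$. ∎

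## 6. Control of the spectral norm

### 6.1 Matrices with small independent columns

The usual net argument gives a bound in terms of the subgaussian constant in (7), which is not small. We need a bound that vanishes with the covariance. The treatment of sparse vectors below follows the method of Adamczak, Litvak, Pajor and Tomczak-Jaegermann [19].

**Lemma 11.** Let $D=(e_1,\dots,e_n)\in\mathcal M_{p,n}$ have independent columns satisfying (7). Suppose that, for some $\delta\in(0,1)$,

$$
\mathbb E[e_ie_i^T]\preceq\delta^2I_p\quad\text{for all }i,\qquad \mathbb E\max_i|e_i|^2\le2\delta^2N .
$$

Then $\mathbb E\|D\|^2\le C\delta^{1/4}N$.

*Proof.* Split a unit vector of $\mathbb R^n$ into its coordinates of modulus above $(\delta N)^{-1/2}$, of which there are at most $\delta N$, and the others. This gives

$$
\|D\|\le M+\frac1{\sqrt{\delta N}}\sup_{|u|\le1}\sum_i|\langle u,e_i\rangle|,\qquad M=\sup_{v\in\mathcal V}|Dv|,
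$$

where $\mathcal V$ is the set of vectors in the unit ball with at most $\delta N$ nonzero coordinates.

*Small coordinates.* Symmetrization and contraction [20], with independent signs $s_i$, give

$$
\mathbb E\sup_{|u|\le1}\sum_i|\langle u,e_i\rangle|\le n\delta+2\,\mathbb E\Big|\sum_is_ie_i\Big|\le n\delta+2\delta\sqrt{np}\le2\delta N .
$$

*Large coordinates.* Let $B$ be a uniform random subset of $\{1,\dots,n\}$. For every $v$,

$$
|Dv|^2=\sum_iv_i^2|e_i|^2+4\,\mathbb E_B\langle Dv_B,Dv_{B^c}\rangle .
$$

Fix $B$ and put $h=\delta N\log(5\mathrm e/\delta)$. Take a $1/2$-net of the unit ball on each maximal admissible support in $B$. Their union $\mathcal V_B\subset\mathcal V$ has at most $\exp(h)$ points. Twice its convex hull contains every vector of $\mathcal V$ supported in $B$. Define $\mathcal V_{B^c}$ in the same way.

Condition on the columns outside $B$. By (7) and independence, for $v\in\mathcal V_B$ and $v'\in\mathcal V_{B^c}$, the variable $\langle Dv,Dv'\rangle$ is subgaussian with variance proxy $6|Dv'|^2$. The conditional expectation of the maximum over both nets is therefore at most $C\sqrt h\max_{v'}|Dv'|\le C\sqrt h\,M$. Thus

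$$
\mathbb EM^2\le2\delta^2N+C\sqrt h\,(\mathbb EM^2)^{1/2},
$$

and $\mathbb EM^2\le Ch$.

Together, the two estimates give $\mathbb E\|D\|\le C\sqrt h$. The usual net argument and (7) give $\mathbb E\|D\|^4\le CN^2$. By Hölder's inequality,

$$
\mathbb E\|D\|^2\le(\mathbb E\|D\|)^{2/3}(\mathbb E\|D\|^4)^{1/3}\le C\delta^{1/4}N .
$$

∎

### 6.2 Proofs of Theorems 1 and 2

We may center the columns and add the means back to the generators. Choose $\delta\le\varepsilon$ so that $C\delta^{1/4}\le\varepsilon^2$ in Lemma 11. Let $N_0$ come from Proposition 10.

*Bounded size.* If $N<N_0$, apply Proposition 4 to each column law with $\eta=\varepsilon/\sqrt{N_0}$. Independent optimal couplings give

$$
\mathbb E\|X-\tilde X\|_F^2\le\eta^2np\le\varepsilon^2N .
$$

This proves both theorems, with $P=0$. From now on, $N\ge N_0$.

*Theorem 1.* Apply Proposition 10 to each column law. Draw the indices $\omega_i$ and the pairs $(x_i,z_i)$ independently across columns. The errors $e_i$ are independent and satisfy (7). Their covariances are bounded by (8), and (9) gives

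$$
\mathbb E\max_i|e_i|^2\le\delta^2N+n\delta^2\le2\delta^2N. \tag{10}
$$

Lemma 11 yields $\mathbb E\|X-\tilde X\|^2\le\varepsilon^2N$.

Fix values of $\omega_1,\dots,\omega_n$ for which the conditional expectation obeys the same bound. Every model has the prescribed marginals. Under this conditioning, the pairs $(x_i,z_i)$ are therefore still independent, $x_i$ has its original law, and $z_i$ is standard Gaussian. ∎

*Theorem 2.* Use a single index $\omega$ for all the columns, and let $f_\omega$ be the map of that model. Let $P_\omega$ be the spectral projection of $\Sigma_\omega$ onto its eigenvalues above $\delta^2$. Then $P_\omega\preceq\delta^{-2}\Sigma_\omega$, so (8) gives $\mathbb EP_\omega\preceq\delta^2I_p\preceq\varepsilon^2I_p$.

Set $P=P_\omega$ and $f=(I-P_\omega)f_\omega$. For each fixed $\omega$, the columns of $X-\tilde X-PX$ are the independent vectors $(I-P_\omega)e_i$. They satisfy (7) and (10), and their covariance is at most $\delta^2I_p$. Lemma 11 applies. ∎

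## 7. Softmax classification

The discarded subspace in Theorem 2 is independent of $X$. It is therefore nearly orthogonal, on average, to any vector computed from $X$, including the trained weights.

*Proof of Corollary 3.* Apply Theorem 2 with accuracy $\delta\le1$ to each class, drawing the pairs $(f_c,P_c)$ independently. Since $X$ has the same law for every value of these pairs, it is independent of them.

Let $D=X-\tilde X$, and let $\bar X_c$ be the centered data of class $c$. The corresponding block of $D$ is

$$
D_c=P_c\bar X_c+R_c,\qquad \mathbb E\|R_c\|^2\le\delta^2N .
$$

By (F1) and the net argument, $\mathbb E\|\bar X_c\|^2\le CN$. Since $\|\mathbb EX\|\le\sqrt n$, it follows that $\mathbb E\|\tilde X\|^2\le C_kN$, where $C_k$ depends only on $k$.

For any matrix $M$ that is a function of $X$,

$$
\mathbb E\big[\|P_cM\|_F^2\mid X\big]\le\delta^2\|M\|_F^2. \tag{11}
$$

Write $W=W(X)$. Let $V,\tilde V\in\mathcal M_{n,k}$ have rows $\nabla\ell_i(W^Tx_i)$ and $\nabla\ell_i(W^T\tilde x_i)$. The maps $\nabla\ell_i$ are $1$-Lipschitz and bounded by $\sqrt2$, and $\mathcal R_X(W)\le\mathcal R_X(0)=\log k$. Hence

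$$
\|V\|_F^2\le2n,\qquad\|\tilde V-V\|_F\le\|D^TW\|_F,\qquad\|W\|_F^2\le\frac{\log k}\lambda .
$$

Apply (11) to $\bar X_cV_c$, where $V_c$ consists of the rows of class $c$, and to $W$. This gives

$$
\mathbb E\|DV\|_F^2\le C_k\delta^2nN,\qquad\mathbb E\|D^TW\|_F^2\le C_k\delta^2N/\lambda .
$$

The risk $\mathcal R_{\tilde X}$ is $2\lambda$-strongly convex, and $\nabla\mathcal R_X(W)=0$. Therefore

$$
2\lambda\|W-W(\tilde X)\|_F\le\|\nabla\mathcal R_{\tilde X}(W)\|_F
=\frac1n\|\tilde X\tilde V-XV\|_F
\le\frac{\|DV\|_F+\|\tilde X\|\,\|D^TW\|_F}n .
$$

By Cauchy–Schwarz and $N\le(1+\gamma)n$, we obtain

$$
\mathbb E\|W-W(\tilde X)\|_F\le C(k,\lambda,\gamma)\,\delta .
$$

Choose $\delta$ so that this is at most $\varepsilon$. Then fix values of the pairs $(f_c,P_c)$ for which the conditional expectation obeys the same bound. ∎

An independent test vector from any of the original classes has $\|\mathbb E[xx^T]\|\le2$, and the loss is $\sqrt2$-Lipschitz. The test cross-entropies of the two classifiers on real data therefore differ by at most $2\varepsilon$ in expectation.

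## 8. Conclusion

For independent columns, log-Sobolev data and Lipschitz Gaussian images approximate the same matrices in spectral norm, provided that constants may depend on the accuracy but not on the dimensions.

**Main ingredients.**

- A regularized Langevin diffusion approaches the target law in bounded time.
- A large block of features can be decoupled cheaply from a much smaller one.
- Convex domination keeps the tails of the error independent of the Lipschitz constant.

**Limits.** The results assume (H), and we make no claim under the tail bound $X\propto\mathcal E_2$ alone. They establish the existence of generators and do not analyze adversarial training. The proof gives a very large $L(\varepsilon)$, involving iterated exponentials. We leave open whether, for i.i.d. columns, one can always take $P=0$ in Theorem 2.
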